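\documentclass[envcountsect,envcountsame]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\set}[1]{\{#1\}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bias}{\operatorname{bias}}
\newcommand{\Hc}{\mathrm{H}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}

\title{$\delta$-Biased Masking against a Quantum Attacker: \\ An Entry-by-Entry Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
A partially secret $n$-bit string can be made almost uniform by xor'ing it with an independent mask of small bias. Fehr and Schaffner showed that this remains true when the attacker holds a finite-dimensional quantum system. If the string has collision-entropy $t$ given that system, and the mask is drawn from a random but public member of a $\delta$-biased family, then the $L_1$-distance from uniform is at most $\delta \cdot 2^{(n-t)/2}$.

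We give a short, self-contained proof of this theorem, with the same hypotheses and the same bound. In a suitable basis, masking multiplies each entry of the density matrix by a bias. One Cauchy--Schwarz inequality for complex numbers then finishes the proof. We need no convolution theorem, no Parseval identity and no H\"older inequality for operators. As applications, we obtain a version of the bound in terms of the Bures norm, and we rederive the bound of Desrosiers and Dupuis for masking quantum messages.
\end{abstract}

\section{Introduction}

The task of a randomness extractor is to turn a raw key $X$, which an attacker partly knows, into a string that looks uniform to her. When she stores her knowledge in a quantum system $B$, a classical security proof is not enough: Gavinsky \emph{et al.}~\cite{GKKRW07} exhibited an extractor that is classically secure and fails against quantum storage. Some constructions do survive, the best known being universal hashing~\cite{RK05,Renner05}.

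Another one is $\delta$-biased masking. Here the output is $A \oplus X$, where all non-trivial parities of the secret mask $A$ are nearly balanced~\cite{NN90}. Dodis and Smith analyzed this extractor classically and used it for private error correction and entropically secure encryption~\cite{DS05,DS05tcc}. Fehr and Schaffner~\cite{FS08} proved that its error against a quantum attacker is at most $\delta \cdot 2^{(n-t)/2}$, for an $n$-bit raw key with collision-entropy $t$ given $B$. Their theorem also underlies privacy amplification by almost dual universal hashing~\cite{HT16}.

The arguments known to us pass from the $L_1$-distance to a weighted $L_2$-norm, and then study how the extractor acts on a space of operators with that norm. Fehr and Schaffner import two lemmas on the $L_2$-distance from~\cite{Renner05}. They prove a convolution theorem and a Parseval identity for matrix-valued functions, and cancel the zero frequency against the uniform term. Desrosiers and Dupuis~\cite[Lemma~6]{DD10}, who extend the work of Ambainis and Smith~\cite{AS04} on quantum messages, also import Renner's norm inequality. They then expand the state in Pauli matrices with operator coefficients, and separate the identity component. The shortest route we know of is that of Berta \emph{et al.}~\cite[Theorem~4]{BFSS14}, which is written for families of functions and min-entropy. It uses two H\"older inequalities for weighted operator norms and the expansion of a square to reduce security to an eigenvalue bound. To treat masking, one has to adapt that argument and then still prove the eigenvalue bound. Recent work on universal hashing~\cite{RT26,TRT26,RC26} obtains sharper results by using the Bures norm as the $L_2$-norm.

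We prove the theorem of Fehr and Schaffner by looking at one matrix entry at a time. The shifts $x \mapsto x \oplus a$ commute with each other and with the reference state in the definition of collision-entropy, so a single basis diagonalizes all of them. In that basis, the collision-entropy is given by a weighted sum of the squared moduli of the entries of $\rho_{XB}$. Furthermore, \emph{every entry of the difference between the real and the ideal output is at most $\delta$ times the corresponding entry of $\rho_{XB}$}, in root mean square over the family of masks. Different entries never mix. Hence there is no operator expansion, there are no cross terms, and there is no eigenvalue to estimate. What remains is one scalar Cauchy--Schwarz inequality.

The ingredients of this proof are not new. It is folklore that random bit flips act as dephasing in the Hadamard basis. Viewing privacy amplification in that basis is the idea behind security proofs by phase-error correction~\cite{SP00}, from which Tsurumaru derived leftover hash lemmas~\cite{Tsu18,Tsu20}. Our Cauchy--Schwarz step is the argument of Temme \emph{et al.}~\cite[Lemma~5]{TKRWV10}, written in coordinates and with the average over the family included in the sum. Our contribution is to notice that, in the right coordinates, this step and the definition of bias make up the entire proof.

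We add two applications. First, the proof works for every Hermitian operator and yields a bound in terms of the Bures norm. This is an analogue for masking of the refinement by Regula and Tomamichel~\cite{RT26}, and it contains the smooth min-entropy bound of~\cite{FS08}. Second, after appending a fully mixed register, masking a quantum message with Pauli matrices also acts entry by entry. The bound of~\cite{DD10} then follows without any further estimate.

Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:main} states the theorem. Section~\ref{sec:proof} contains the complete proof. The applications, on which the proof does not depend, follow in Sections~\ref{sec:AppI} and~\ref{sec:AppII}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Terminology}

All Hilbert spaces are finite-dimensional, logarithms are binary, and $\id$ denotes an identity matrix. A \emph{density matrix} is a positive semi-definite operator of trace~$1$. The space $\cH_X$ has the orthonormal basis $\set{\ket{x}}_{x \in \set{0,1}^n}$. A density matrix on $\cH_X \otimes \cH_B$ is \emph{classical on $\cH_X$} if it can be written as $\rho_{XB} = \sum_x P_X(x) \proj{x} \otimes \rho_B^x$ with density matrices $\rho_B^x$. Its marginal on $\cH_B$ is denoted by $\rho_B$.

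A \emph{mask} is a random variable $A$ over $\set{0,1}^n$, always sampled independently of $X$ and $B$. Thus
\[
\rho_{(A \oplus X)B} = \sum_{a,x} P_A(a) P_X(x) \, \proj{x \oplus a} \otimes \rho_B^x \, .
\]
We write $U$ for the uniform mask and put $\rho_U = 2^{-n}\id$, so that $\rho_{(U \oplus X)B} = \rho_U \otimes \rho_B$. The inner product of two bit strings modulo $2$ is written $\alpha \cdot a$.

\subsection{Distance and Entropy Measures}

We use the same measures as~\cite{FS08}, which go back to~\cite{Renner05}. For a Hermitian matrix~$\Delta$, the norm $\|\Delta\|_1$ is the sum of the absolute values of its eigenvalues.

\begin{definition}
The \emph{$L_1$-distance from uniform} of $\rho_{XB}$ given $B$ is
\[
d(\rho_{XB}|B) := \|\rho_{XB} - \rho_U \otimes \rho_B\|_1 \, .
\]
\end{definition}

\begin{definition}\label{def:entropy}
For a density matrix $\rho_{XB}$, classical on $\cH_X$ or not, and an invertible density matrix $\sigma_B$, let
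\[
\Hc(\rho_{XB}|\sigma_B) := -\log \tr\Bigl( \bigl( (\id \otimes \sigma_B^{-1/4}) \, \rho_{XB} \, (\id \otimes \sigma_B^{-1/4}) \bigr)^2 \Bigr) \, .
\]
The \emph{collision-entropy} $\Hc(\rho_{XB}|B)$ is the supremum of $\Hc(\rho_{XB}|\sigma_B)$ over all such~$\sigma_B$.
\end{definition}
One may also admit singular $\sigma_B$ whose support contains that of $\rho_B$, with the inverse taken on the support. This does not change the supremum, since the value at such a $\sigma_B$ is the limit of the values at $(1-\eta)\sigma_B + \eta \id/\dim(\cH_B)$ for $\eta \to 0$.

\section{The Randomness-Extraction Result}\label{sec:main}

The assumption on the masks is the following one from~\cite{NN90,DS05}.

\begin{definition}\label{def:bias}
The \emph{bias} of a mask $A$ at $\alpha \in \set{0,1}^n$ is
\[
\bias_\alpha(A) := \sum_a P_A(a) (-1)^{\alpha \cdot a} \, .
\]
For $\delta \geq 0$, a finite family $\set{A_i}_{i \in \cI}$ of masks is \emph{$\delta$-biased} if $\E_i\bigl[\bias_\alpha(A_i)^2\bigr] \leq \delta^2$ for every $\alpha \neq 0$. Here and below, $\E_i$ is the average over $i \in \cI$.
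\end{definition}
Every mask has bias $1$ at $\alpha = 0$, and the uniform mask has bias $0$ at every $\alpha \neq 0$.

\begin{theorem}[Fehr and Schaffner~\cite{FS08}]\label{thm:main}
Suppose that the density matrix $\rho_{XB}$ is classical on $\cH_X$ with $X \in \set{0,1}^n$, that $\set{A_i}_{i \in \cI}$ is a $\delta$-biased family of masks, and that the index $I$ is uniform over $\cI$ and independent of everything else. Then
\[
d\bigl(\rho_{(A_I \oplus X)BI} \big| BI\bigr) \leq \delta \cdot 2^{-\frac12 (\Hc(\rho_{XB}|B) - n)} \, .
\]
\end{theorem}
This is the main theorem of~\cite{FS08} in its original form. In particular, the attacker learns $I$, the bias is only bounded on average over the family, and the entropy is optimized over~$\sigma_B$.

\section{The Proof}\label{sec:proof}

We choose a basis, read off what a mask does to a matrix entry, and sum over the entries. Throughout, $\rho = \rho_{XB}$, and $\sigma_B$ is an arbitrary invertible density matrix.

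\subsection{The Basis}\label{sec:basis}

Let $V_a$ be the shift $\ket{x} \mapsto \ket{x \oplus a}$, acting as the identity on $\cH_B$. The Hadamard vectors $\ket{\hat\alpha} = 2^{-n/2} \sum_x (-1)^{\alpha \cdot x} \ket{x}$ form an orthonormal basis of $\cH_X$, and
\begin{equation}\label{eq:shift}
V_a \ket{\hat\alpha} = (-1)^{\alpha \cdot a} \ket{\hat\alpha} \, .
\end{equation}
Let $\set{\ket{j}}$ be an orthonormal eigenbasis of $\sigma_B$. We write all matrices in the basis $\set{\ket{\hat\alpha}\ket{j}}$, with indices $u = (\alpha,j)$ and $v = (\beta,k)$. Then $\id \otimes \sigma_B$ is diagonal, and its diagonal entries $s_u > 0$ sum to $2^n$. The trace of the square of a Hermitian matrix is the sum of the squared moduli of its entries, so Definition~\ref{def:entropy} reads
\begin{equation}\label{eq:entropy}
2^{-\Hc(\rho|\sigma_B)} = \sum_{u,v} \frac{|\rho_{uv}|^2}{\sqrt{s_u s_v}} \, .
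\end{equation}

\subsection{The Effect of a Mask on One Entry}\label{sec:entry}

Masking with $A$ turns $\rho$ into $\cM_A(\rho) := \sum_a P_A(a) V_a \rho V_a^\dag$. By~\eqref{eq:shift}, this multiplies the entry $\rho_{uv}$ by $\sum_a P_A(a) (-1)^{(\alpha \oplus \beta) \cdot a} = \bias_{\alpha \oplus \beta}(A)$. The difference $\Delta^i := \cM_{A_i}(\rho) - \cM_U(\rho)$ therefore has the entries
\[
\Delta^i_{uv} = \bigl( \bias_{\alpha \oplus \beta}(A_i) - \bias_{\alpha \oplus \beta}(U) \bigr) \, \rho_{uv} \, .
\]
If $\alpha = \beta$, both biases are $1$. Otherwise the second is $0$, and the first has mean square at most $\delta^2$. In either case,
\begin{equation}\label{eq:entry}
\E_i \, |\Delta^i_{uv}|^2 \leq \delta^2 \, |\rho_{uv}|^2 \, .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:actproof}

Since $\cM_U(\rho) = \rho_U \otimes \rho_B$, the matrix $\rho_{(A_I \oplus X)BI} - \rho_U \otimes \rho_{BI}$ is block diagonal with blocks $\Delta^i/|\cI|$. The distance to be bounded is thus $\E_i \|\Delta^i\|_1$.

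Let $T^i$ be the unitary obtained from $\Delta^i$ by replacing the negative eigenvalues by $-1$ and the others by $+1$. Then $\|\Delta^i\|_1 = \tr(T^i \Delta^i) = \sum_{u,v} T^i_{vu} \Delta^i_{uv}$. Put $\mu_{uv} := (s_u + s_v)/2$. The rows and columns of $T^i$ are unit vectors, so
\[
\sum_{u,v} \mu_{uv} \, |T^i_{vu}|^2 = \frac12 \sum_u s_u + \frac12 \sum_v s_v = 2^n \, .
\]
Cauchy--Schwarz over the triples $(i,u,v)$, followed by~\eqref{eq:entry}, gives
\begin{equation}\label{eq:cs}
\begin{split}
\bigl( \E_i \|\Delta^i\|_1 \bigr)^2
&\leq \biggl( \E_i \sum_{u,v} \mu_{uv} \, |T^i_{vu}|^2 \biggr) \biggl( \E_i \sum_{u,v} \frac{|\Delta^i_{uv}|^2}{\mu_{uv}} \biggr) \\
&\leq 2^n \, \delta^2 \sum_{u,v} \frac{|\rho_{uv}|^2}{\mu_{uv}} \, .
\end{split}
\end{equation}
As $\mu_{uv} \geq \sqrt{s_u s_v}$, the last sum is at most $2^{-\Hc(\rho|\sigma_B)}$ by~\eqref{eq:entropy}. Taking square roots and optimizing over $\sigma_B$ proves the theorem. \qed

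\section{Application I: The Bures Norm and Smoothing}\label{sec:AppI}

Inequality~\eqref{eq:cs} says more than Theorem~\ref{thm:main}. For a Hermitian operator $R$ on $\cH_X \otimes \cH_B$ and an invertible density matrix $\sigma_B$, put $S = \id \otimes \sigma_B$ and, in the basis of Section~\ref{sec:basis},
\begin{equation}\label{eq:Q}
Q(R|\sigma_B) := \sum_{u,v} \frac{|R_{uv}|^2}{\mu_{uv}} \leq \tr\bigl( (S^{-1/4} R \, S^{-1/4})^2 \bigr) \, .
\end{equation}
The inequality is again $\mu_{uv} \geq \sqrt{s_u s_v}$. The quantity $Q(R|\sigma_B)$ is known as the squared Bures norm of $R$ with respect to $S$. It is the norm behind the measured collision-entropy, which Regula and Tomamichel~\cite{RT26} use to sharpen the leftover hash lemma.

\begin{theorem}\label{thm:hermitian}
For every $\delta$-biased family $\set{A_i}_{i \in \cI}$ over $\set{0,1}^n$, every Hermitian $R$ on $\cH_X \otimes \cH_B$ and every invertible density matrix $\sigma_B$,
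\[
\E_i \, \bigl\| \cM_{A_i}(R) - \cM_U(R) \bigr\|_1 \leq \delta \sqrt{2^n \, Q(R|\sigma_B)} \, .
\]
\end{theorem}
\begin{proof}
This is~\eqref{eq:cs} with $R$ in place of $\rho$. The derivations of~\eqref{eq:entry} and~\eqref{eq:cs} used no property of $\rho$ except that it is Hermitian. \qed
\end{proof}

We may therefore smooth over operators that are not positive, an idea that we take from~\cite{RT26}.

\begin{corollary}\label{cor:smooth}
In the setting of Theorem~\ref{thm:main}, let $R$ be Hermitian with $\|\rho_{XB} - R\|_1 \leq \eps$, and let $\sigma_B$ be an invertible density matrix. Then
\[
d\bigl(\rho_{(A_I \oplus X)BI} \big| BI\bigr) \leq 2\eps + \delta \sqrt{2^n \, Q(R|\sigma_B)} \, .
\]
If moreover $0 \leq R \leq 2^{-t} \, \id \otimes \sigma_B$ and $\tr(R) \leq 1$, then the right-hand side is at most $2\eps + \delta \cdot 2^{(n-t)/2}$.
\end{corollary}
\begin{proof}
Each $\cM_A$ is an average of unitary conjugations and so does not increase $\|\cdot\|_1$. Replacing $\rho_{XB}$ by $R$ thus changes $\|\Delta^i\|_1$ by at most $2\eps$, and the first claim follows from Theorem~\ref{thm:hermitian}. Under the additional assumptions we have $S^{-1/2} R \, S^{-1/2} \leq 2^{-t} \id$, and~\eqref{eq:Q} gives
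\[
Q(R|\sigma_B) \leq \tr\bigl( R \, S^{-1/2} R \, S^{-1/2} \bigr) \leq 2^{-t} \tr(R) \leq 2^{-t} \, ,
\]
which proves the second claim. \qed
\end{proof}
The second claim is the smooth min-entropy bound that Fehr and Schaffner note after their theorem.

\section{Application II: Masking a Quantum Message}\label{sec:AppII}

Now let $\cH_M$ consist of $\ell$ qubits, possibly entangled with $B$, and let $\pi = 2^{-\ell}\id$ be the fully mixed state on $\ell$ qubits. A string $a = (a',a'')$ with $a',a'' \in \set{0,1}^\ell$ specifies the Pauli matrix $W_a : \ket{x} \mapsto (-1)^{a'' \cdot x} \ket{x \oplus a'}$. The cipher of Ambainis and Smith~\cite{AS04} applies $W_A$ for a secret random $A$, so that the attacker sees
\[
\cE_A(\rho_{MB}) := \sum_a P_A(a) \, (W_a \otimes \id) \, \rho_{MB} \, (W_a \otimes \id)^\dag \, .
\]
A uniform key gives $\cE_U(\rho_{MB}) = \pi \otimes \rho_B$: the average over $a''$ makes the state classical on $\cH_M$, and the average over $a'$ is then a one-time pad.

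The following bound is stated in~\cite[Lemma~6]{DD10} for a single $\delta$-biased set and min-entropy. We derive it from Theorem~\ref{thm:hermitian}, using the standard fact that the matrices $W_a \otimes W_a$ are diagonal in the Bell basis (see e.g.~\cite{BDSW96}).

\begin{theorem}\label{thm:quantum}
For every density matrix $\rho_{MB}$, where $M$ consists of $\ell$ qubits, and every $\delta$-biased family $\set{A_i}_{i \in \cI}$ over $\set{0,1}^{2\ell}$,
\[
\E_i \, \bigl\| \cE_{A_i}(\rho_{MB}) - \pi \otimes \rho_B \bigr\|_1 \leq \delta \cdot 2^{-\frac12 (\Hc(\rho_{MB}|B) - \ell)} \, .
\]
\end{theorem}
\begin{proof}
For $\alpha = (\alpha',\alpha'') \in \set{0,1}^{2\ell}$, the Bell vectors
\[
\ket{\Phi_\alpha} = 2^{-\ell/2} \sum_x (-1)^{\alpha' \cdot x} \ket{x} \ket{x \oplus \alpha''}
\]
form an orthonormal basis of $\cH_M \otimes \cH_M$. Substituting the definition of $W_a$ shows that $(W_a \otimes W_a) \ket{\Phi_\alpha} = (-1)^{\alpha \cdot a} \ket{\Phi_\alpha}$. Put $n = 2\ell$, and identify $\cH_M \otimes \cH_M$ with $\cH_X$ through $\ket{\Phi_\alpha} \mapsto \ket{\hat\alpha}$. By~\eqref{eq:shift}, this identifies $W_a \otimes W_a$ with $V_a$.

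Let $R = \pi \otimes \rho_{MB}$. Since $W_a \pi W_a^\dag = \pi$, we have $\cM_A(R) = \pi \otimes \cE_A(\rho_{MB})$ for every $A$. Tensoring with $\pi$ preserves $\|\cdot\|_1$, so the left-hand sides of Theorems~\ref{thm:hermitian} and~\ref{thm:quantum} agree. Finally, $\tr(\pi^2) = 2^{-\ell}$ and~\eqref{eq:Q} give
\[
2^n \, Q(R|\sigma_B) \leq 2^{2\ell} \cdot 2^{-\ell} \cdot 2^{-\Hc(\rho_{MB}|\sigma_B)} \, ,
\]
and it remains to optimize over $\sigma_B$. \qed
\end{proof}

\section{Conclusion}

We gave a proof of the Fehr--Schaffner theorem that consists of a choice of basis, the entrywise bound~\eqref{eq:entry} and one Cauchy--Schwarz inequality. The Hadamard basis is all that is left of Fourier analysis. The eigenvalue equation~\eqref{eq:shift} does the work of the convolution theorem, and Parseval's identity is not needed because a trace can be evaluated in any basis. Writing the ideal state as the output of a uniform mask removes the need to expand an $L_2$-distance. Since the estimate holds for all Hermitian operators, it also covers smoothing and the Pauli masking of quantum messages.

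\end{document}
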